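# EXISTENCE OF SMOOTHING FUNCTIONS WITH NONSINGULAR JACOBIANS FOR SYSTEMS OF NONSMOOTH EQUATIONS IN DIMENSIONS OTHER THAN FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing methods for a nonsmooth system $F(x)=0$ in $\mathbf R^n$ are usually analyzed under the assumption that $F$ has a coercive smoothing function with nonsingular Jacobians. For $n\ne4$, we determine when this assumption can be met. A continuous coercive map has such a smoothing function, continuous up to the parameter value $t=0$, if and only if it is weakly univalent. This equivalence fails for $n=4$. For $n\neq4$, the Jacobians and their inverses can be kept bounded if and only if $F$ is bi-Lipschitz. The smoothing function can then be chosen with error at most $t$, bounded first derivatives, and second derivatives of order $1/t$, jointly in $(t,x)$. If $F$ is also semialgebraic, Jacobian consistency at every point can be obtained in place of the joint derivative bounds. The proofs are not constructive.

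**Key words:** *system of nonsmooth equations, smoothing function, weak univalence, bi-Lipschitz map, Jacobian consistency, pseudo-isotopy*

**Mathematics Subject Classification:** *65H10, 90C30, 49J52, 57R12*

## 1 Introduction

The subject of this paper is the system

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n, \tag{1.1}$$

where $F$ is continuous but need not be differentiable or monotone. Complementarity problems and variational inequalities lead to systems of this kind [12]. A common approach replaces $F$ by a family of smooth maps and drives the parameter to zero. Examples are the smoothing Newton methods of Chen, Qi, and Sun [8] and of Qi, Sun, and Zhou [25]. Narushima and Yabe [22] observed that most matrix-free methods require $F$ to be smooth or monotone. They proposed a smoothing Fletcher-Reeves type method that requires neither property. Its convergence analysis instead makes assumptions on the smoothing function, which motivate the following definition.

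**Definition 1.1.** Let $\tilde F:\mathbf R\times\mathbf R^n\to\mathbf R^n$ be of class $C^1$ for $t>0$ and continuous for $t\ge0$, with $\tilde F(0,\cdot)=F$. We call $\tilde F$ a *regular smoothing function* of $F$ if, for every $t>0$,

- $\tilde F(t,\cdot)$ is coercive, that is, $\|\tilde F(t,x)\|\to\infty$ as $\|x\|\to\infty$;
- the Jacobian $D_x\tilde F(t,x)$ is nonsingular for all $x$.

We call it *uniformly regular* if, in addition, $D_x\tilde F$ and $(D_x\tilde F)^{-1}$ are bounded on $(0,\infty)\times\mathbf R^n$.

The two conditions are Assumptions A1 and A3 of [22], except that A3 is imposed there only on a region containing the iterates. They can be verified for special structures, such as regularized complementarity problems with $P_0$-functions [12]. On compact sets, convolution gives nonsingular Jacobians when all Clarke generalized Jacobians are nonsingular (see Kondo [17]). This leaves a basic question about the reach of smoothing methods: which maps have a regular smoothing function at all?

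For $n\ne4$ we give the following answers.

1. A continuous coercive map has a regular smoothing function if and only if it is weakly univalent, or equivalently, all its fibres are cell-like (Theorem 4.1).
2. A map has a uniformly regular smoothing function if and only if it is bi-Lipschitz. The function can be chosen to obey the same kind of estimates as $\sqrt{x^2+t^2}$, with constants depending only on $n$ and the bi-Lipschitz constant (Theorem 4.2).
3. A semialgebraic bi-Lipschitz map has a uniformly regular smoothing function with the Jacobian consistency property of [8] at every point (Theorem 4.3).

These are existence theorems. They do not give a practical way of evaluating $\tilde F$.

Weak univalence was studied by Gowda and Sznajder [14], who used it to prove connectedness of solution sets. The other closely related results concern approximation by a single homeomorphism or diffeomorphism. Siebenmann [26] approximated cell-like maps by homeomorphisms. Munkres [21], Connell [9], and Müller [20] approximated homeomorphisms by diffeomorphisms, without derivative bounds. Daneri and Pratelli [10] obtained approximations with controlled bi-Lipschitz constants in the plane. Campbell, D'Onofrio, and Vítek [5] approximated piecewise affine homeomorphisms in Sobolev norms for $n=3,4$, and a recent preprint [23] treats Sobolev homeomorphisms for $n=3$.

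A sequence of approximations is not enough for the methods of [22, 25], which treat $t$ as a variable and differentiate with respect to it. Consecutive terms must be joined without losing nonsingularity, and closeness alone does not make this a local problem. For example, $\mathbf R^6$ has diffeomorphisms supported in arbitrarily small balls that are not smoothly isotopic to the identity with compact support [18]. Our main technical result, Proposition 3.4, joins nearby diffeomorphisms of $\mathbf R^n$ with uniform control of the displacement and of two derivatives.

Section 2 states the topological results that we use. Section 3 proves the estimates at a single scale, and Section 4 combines the scales. Section 5 gives two applications and two counterexamples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norms, $fg$ for composition, and $d(f,g)=\sup_x\|f(x)-g(x)\|$. Diffeomorphisms are $C^\infty$ unless stated otherwise. A map $F:\mathbf R^m\to\mathbf R^m$ is *$L$-bi-Lipschitz* if

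$$L^{-1}\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|\qquad\text{for all }x,y.$$

Such a map is onto, by invariance of domain. A map is *weakly univalent* if it is a locally uniform limit of continuous injective maps. A nonempty compact set is *cell-like* if it can be contracted to a point within each of its neighborhoods.

For $A\subset\mathbf R^m$, let $A^r$ be its closed $r$-neighborhood in the maximum norm. A *lattice cube* is a set $z+[0,1]^m$ with $z\in\mathbf Z^m$. We color the lattice cubes with $8^m$ colors according to $z$ modulo $8$. The sets $Q^3$ belonging to distinct cubes $Q$ of one color are disjoint.

For a diffeomorphism $g$, put

$$[g]_A=\sup_{x\in A}\max\{\|Dg(x)\|,\ \|Dg(x)^{-1}\|,\ \|D^2g(x)\|\},$$

and omit $A$ when it is the whole domain. By the chain rule, $[gh]$ and $[g^{-1}]$ are bounded in terms of $[g]$ and $[h]$. For a smooth isotopy $(h_s)_{0\le s\le1}$, we denote by $[h_\bullet]$ this quantity for the map $(x,s)\mapsto(h_s(x),s)$.

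A homeomorphism $\psi$ is an *$\varepsilon$-move rel $A$* if there is a continuous isotopy of homeomorphisms $\psi_s$ from $\mathrm{id}$ to $\psi$ such that $d(\psi_s,\mathrm{id})\le\varepsilon$ and $\psi_s=\mathrm{id}$ on $A$ for all $s$. The inverse of an $\varepsilon$-move is an $\varepsilon$-move, and sizes add under composition. Every homeomorphism $h$ of $\mathbf R^m$ with $d(h,\mathrm{id})\le\varepsilon$ is an $\varepsilon$-move rel $\emptyset$, by Alexander's isotopy $h_s(x)=s\,h(x/s)$.

We use four known results.

**Theorem 2.1** (Edwards and Kirby [11, Theorem 5.1]). *Let $M$ be $\mathbf R^m$ or $\mathbf R^m\times[0,1]$. Let $K\subset U\subset M$, with $K$ compact and $U$ bounded and open, and let $V$ be an open neighborhood of a closed set $S$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $u$ is a homeomorphism of $M$ with $\|u-\mathrm{id}\|\le\delta$ on $U$ and $u=\mathrm{id}$ on $U\cap V$, then some $\varepsilon$-move rel $S\cup(M\setminus U)$ agrees with $u$ on $K$.*

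In [11] the embedding $u|_U$ is deformed through embeddings $u_s$ to one that is the identity on $K$. The isotopy in Theorem 2.1 is $uu_s^{-1}$, extended by the identity.

For closed $E\subset\mathbf R^m$, let $\mathcal H(E)$ be the set of homeomorphisms of $\mathbf R^m$ that are local diffeomorphisms near $E$.

**Theorem 2.2** (smoothing theory). *Let $m\ne4$, and let $(\mathbf R^m,E)$ be a CW pair.*

(i) *If $E$ is a polyhedron with bounded complement, then $\mathcal H(E)$ splits into finitely many classes with the following property. For $f,f'$ in one class and every $\varepsilon>0$, there is an $\varepsilon$-move $\psi$ rel $E$ such that $f'\psi f^{-1}$ is a diffeomorphism.*

(ii) *Suppose that $E$ is empty or homotopy equivalent to a complex of dimension at most one. For every $f\in\mathcal H(E)$ and $\varepsilon>0$, there is an $\varepsilon$-move $\psi$ rel $E$ such that $f\psi$ is a diffeomorphism.*

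We recall how this follows from the standard statements. Each $f\in\mathcal H(E)$ pulls back the usual smooth structure to one that is standard near $E$. For $m\ge5$, the concordance classes of such structures correspond to homotopy classes of maps $(\mathbf R^m,E)\to(\mathrm{TOP}/\mathrm O,*)$ [16, Essay IV, Theorem 10.1]. Concordant structures differ by arbitrarily small moves rel $E$ [16, Essay I, Theorem 4.1]. The space $\mathrm{TOP}/\mathrm O$ is 2-connected and has finite homotopy groups [15, 16]. Finiteness gives (i). In (ii), the cohomology of $(\mathbf R^m,E)$ vanishes in degrees at least three, so there is only one class. For $m\le3$, both assertions follow from the relative uniqueness of smooth structures up to small isotopy [19, 21].

Put $J=[0,1]$ if $n\ge5$ and $J=\{1\}$ if $n\le3$. A *pseudo-isotopy* is a diffeomorphism of $\mathbf R^n\times J$ that is the identity on $\mathbf R^n\times\{0\}$. Conditions on $\mathbf R^n\times\{0\}$ are void when $n\le3$. The *top* of a pseudo-isotopy is its restriction to $\mathbf R^n\times\{1\}$. We say that a property holds *over* $A$ if it holds on $A\times J$.

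**Theorem 2.3.** *Let $n\ne4$.*

(i) *Let $E\subset\mathbf R^n$ be a closed polyhedron. Let $w$ be a homeomorphism of $\mathbf R^n\times J$ that is the identity on $\mathbf R^n\times\{0\}$ and a local diffeomorphism near $E\times J$. For every $\varepsilon>0$ there is a homeomorphism $\psi$, equal to the identity over $E$, such that $d(\psi,\mathrm{id})\le\varepsilon$ and $w\psi$ is a pseudo-isotopy.*

(ii) *Let $Q$ be a lattice cube. If a pseudo-isotopy is the identity over $\mathbf R^n\setminus Q^2$, then its top is joined to the identity by a smooth isotopy supported in $Q^3$.*

For $n\ge5$, part (i) is [16, Essay I, Theorem 4.1], applied to the structure pulled back by $w$. Part (ii) is Cerf's pseudo-isotopy theorem [7] for a disc. For $n\le3$, part (i) again follows from [19, 21]. Part (ii) is elementary for $n=1$, and is due to Smale [27] for $n=2$ and to Cerf [6] for $n=3$.

**Theorem 2.4** (Siebenmann [26]; see also Armentrout [1] for $n=3$). *If $n\ne4$, every continuous coercive map $\mathbf R^n\to\mathbf R^n$ whose fibres are all cell-like is a uniform limit of homeomorphisms.*

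## 3 Proposed Construction

The results of Section 2 give no bounds on derivatives. We obtain bounds on one cube by compactness, and then treat all cubes of one color simultaneously. This general scheme was used by Tukia and Väisälä [28] for Lipschitz approximation. In the smooth category the local problems are obstructed. We handle this by starting from a global diffeomorphism and applying the pigeonhole principle to the classes in Theorem 2.2(i).

In the next two statements, it is essential that $\delta$ does not depend on $B$.

**Lemma 3.1.** *Let $m\ne4$, $L\ge1$, $\varepsilon>0$ and $r\in(0,1]$. There is $\delta>0$ such that for every $B\ge1$ there is $B'$ with the following property. Let $F$ be $L$-bi-Lipschitz on $\mathbf R^m$, let $A$ be a union of lattice cubes, and let $Q$ be a lattice cube. If a diffeomorphism $g$ satisfies $d(g,F)\le\delta$ and $[g]_{A^r}\le B$, then there is a diffeomorphism $\varphi$ that is an $\varepsilon$-move rel $A^{r/2}\cup(\mathbf R^m\setminus Q^2)$ and satisfies*

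$$[g\varphi]_{Q^{1/2}}\le B'.$$

*Proof.* We may assume that $\varepsilon\le1$, $Q=[0,1]^m$ and $F(0)=0$. Cubes of $A$ that miss $Q^3$ can be discarded. This leaves finitely many possibilities for $A$, so we fix one. Apply Theorem 2.1 with tolerance $\varepsilon/3$ and

$$K=Q^{4/3},\quad U=\operatorname{int}Q^{5/3},\quad S=A^{0.6r},\quad V=\operatorname{int}A^{0.7r}.$$

Let $\delta_0$ be the resulting constant, and put $\delta=\delta_0/(4L)$.

Suppose that no $B'$ exists for some $B$. Then there are pairs $(F_j,g_j)$ satisfying the hypotheses for which the infimum of the attainable bounds tends to infinity. By the Arzelà-Ascoli theorem, we may assume that $F_j$ converges uniformly on $Q^2$ and that $g_j$ converges in $C^1$ on $A^{0.9r}$.

Fix a large index $a$, and put $u_j=g_j^{-1}g_a$ for $j\ge a$. Since $g_ju_j=g_a$, we have

$$\|F_j(u_j(x))-F_j(x)\|\le2\delta+\|F_a(x)-F_j(x)\|\le3\delta\qquad(x\in Q^2).$$

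Hence

$$\|u_j-\mathrm{id}\|\le3L\delta\quad\text{on }Q^2. \tag{3.1}$$

Let $\eta$ bound the $C^1$ distances between $g_j$ and $g_a$ on $A^{0.9r}$ for $j\ge a$. It can be made arbitrarily small by the choice of $a$. Take $x\in A^{0.9r}$ and lift the segment from $g_j(x)$ to $g_a(x)$ by $g_j^{-1}$. If $B\eta<r/10$, the lift stays in $A^r$, and so $\|u_j(x)-x\|\le B\eta$. From $Du_j(x)=Dg_j(u_j(x))^{-1}Dg_a(x)$ we obtain

$$\|Du_j(x)-I\|\le B(1+B^2)\eta,$$

as well as a bound for $\|D^2u_j(x)\|$ in terms of $B$.

Choose a smooth cutoff $\chi$ that equals $1$ on $A^{0.8r}$ and is supported in $\operatorname{int}A^{0.9r}$. Set

$$\theta_j=\mathrm{id}+\chi\cdot(u_j-\mathrm{id}).$$

If $a$ is large enough, then $\|D\theta_j-I\|\le1/2$ and $d(\theta_j,\mathrm{id})\le\min\{L\delta,r/10\}$ for all $j\ge a$. Thus the $\theta_j$ are diffeomorphisms and $\sup_j[\theta_j]<\infty$.

The diffeomorphism $v_j=u_j\theta_j^{-1}$ is the identity on $V$. By (3.1), it is within $4L\delta=\delta_0$ of the identity on $U$. Theorem 2.1 gives an $(\varepsilon/3)$-move $w_j$ rel $S\cup(\mathbf R^m\setminus U)$ with $w_j=v_j$ on $Q^{4/3}$. All the $w_j$ belong to $\mathcal H(E)$, where

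$$E=A^{r/2}\cup Q^1\cup(\mathbf R^m\setminus\operatorname{int}Q^2). \tag{3.2}$$

By Theorem 2.2(i), infinitely many $w_j$ lie in the class of a single $w_b$. For these $j$, choose $(\varepsilon/3)$-moves $\psi_j$ rel $E$ such that

$$\varphi_j=w_j\psi_jw_b^{-1}$$

is a diffeomorphism. It is an $\varepsilon$-move rel $A^{r/2}\cup(\mathbf R^m\setminus Q^2)$. Since $w_b^{-1}(Q^{1/2})\subset Q^1$, we have

$$g_j\varphi_j=g_jv_jv_b^{-1}=g_a\theta_j^{-1}v_b^{-1}\quad\text{on }Q^{1/2}.$$

Here $g_a$ and $v_b$ are fixed diffeomorphisms, while $[\theta_j]$ and $d(\theta_j,\mathrm{id})$ are bounded. Therefore $[g_j\varphi_j]_{Q^{1/2}}$ is bounded along a subsequence, which is a contradiction. □

**Proposition 3.2.** *Let $m\ne4$, $L\ge1$ and $\varepsilon>0$. There is $\delta>0$ such that for every $B\ge1$ there is $B'$ with the following property. Let $F$ be $L$-bi-Lipschitz on $\mathbf R^m$ and let $A\subset\mathbf R^m$. If a diffeomorphism $g$ satisfies $d(g,F)\le\delta$ and $[g]_{A^2}\le B$, then $[g\varphi]\le B'$ for some diffeomorphism $\varphi$ that is an $\varepsilon$-move rel $A$.*

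*Proof.* Let $N=8^m$ and $r_k=2^{-k}$. Let $A_0$ be the union of the lattice cubes meeting $A$. Let $A_k$ be the union of $A_0$ and the cubes of the first $k$ colors.

Choose $\varepsilon_N,\dots,\varepsilon_1\in(0,\varepsilon/N]$ in this order. Writing $\delta_k$ for the constant of Lemma 3.1 with data $(L,\varepsilon_k,r_{k-1})$, we require that $NL\varepsilon_k\le\delta_l/2$ for all $l>k$. Put $\delta=\min_k\delta_k/2$.

We construct $g_k=g\varphi_1\cdots\varphi_k$, where $\varphi_k$ is a diffeomorphism and an $\varepsilon_k$-move rel $A$, such that

$$[g_k]_{A_k^{r_k}}\le B_k$$

with $B_k$ depending only on $m,L,\varepsilon,B$. This holds for $k=0$ because $A_0^1\subset A^2$. Given $g_{k-1}$, we have

$$d(g_{k-1},F)\le\delta+L\sum_{i<k}\varepsilon_i\le\delta_k.$$

Apply Lemma 3.1 to $g_{k-1}$, $A_{k-1}$ and each cube of color $k$. The resulting moves have disjoint, locally finite supports, and we let $\varphi_k$ be their product. It is the identity on $A_{k-1}^{r_k}$, where the old bound persists. The lemma gives the bound near the new cubes. Since $A_N=\mathbf R^m$, we may take $\varphi=\varphi_1\cdots\varphi_N$. □

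We next turn to joining two approximations. The following lemma cuts a small pseudo-isotopy into a local piece and a remainder.

**Lemma 3.3.** *Let $n\ne4$, $\varepsilon>0$ and $r\in(0,1]$. There is $\delta>0$ with the following property. Let $A$ be a union of lattice cubes, $Q$ a lattice cube, and $\Phi$ a pseudo-isotopy that is the identity over $A^r$ and satisfies $d(\Phi,\mathrm{id})\le\delta$. Then there are*

- *a pseudo-isotopy $W$ with $d(W,\mathrm{id})\le\varepsilon$, equal to $\Phi$ over $Q^{1/2}$ and to the identity over $A^{r/2}\cup(\mathbf R^n\setminus Q^2)$;*
- *a smooth isotopy $(w_s)$, supported in $Q^3$, from the identity to the top of $W$.*

*If $[\Phi]\le B$, they can be chosen with $[W]$ and $[w_\bullet]$ bounded in terms of $n,\varepsilon,r,B$.*

*Proof.* As in Lemma 3.1, we may fix $Q$ and $A$. Apply Theorem 2.1 on $\mathbf R^n\times J$ with tolerance $\varepsilon/6$, taking for $K,U,S,V$ the products with $J$ of

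$$Q^{4/3},\quad\operatorname{int}Q^{5/3},\quad A^{0.6r},\quad\operatorname{int}A^r.$$

This determines $\delta$ and gives a move $w$ that equals $\Phi$ over $Q^{4/3}$.

If $n\ge5$, let $w^0$ be the restriction of $w$ to $\mathbf R^n\times\{0\}$. It is the identity on $Q^{4/3}$, on $A^{0.6r}$, and outside $Q^{5/3}$. Replacing $w$ by $w\circ((w^0)^{-1}\times\mathrm{id})$ makes it the identity on $\mathbf R^n\times\{0\}$ and does not change it over these three sets.

Now apply Theorem 2.3(i) with tolerance $\varepsilon/6$ and the set (3.2). We obtain a pseudo-isotopy $W^\Phi$ within $\varepsilon/2$ of the identity. It equals $\Phi$ over $Q^1$ and is the identity over $A^{r/2}\cup(\mathbf R^n\setminus Q^2)$. Theorem 2.3(ii) supplies an isotopy $(w^\Phi_s)$. This proves the first assertion.

Suppose that the last assertion fails along a sequence $\Phi_j$ with $[\Phi_j]\le B$. We may assume that the sequence converges in $C^1$ over $Q^2$. Choose a smooth $\chi:\mathbf R^n\to[0,1]$ that equals $1$ on $Q^{1/2}$ and is supported in $Q^1$. Fix a large index $a$, and put

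$$\theta_j=\mathrm{id}+\chi\cdot(\Phi_a^{-1}\Phi_j-\mathrm{id}),\qquad j\ge a.$$

These maps send the convex set $\mathbf R^n\times J$ into itself and preserve its boundary components. They are the identity on $\mathbf R^n\times\{0\}$, over $A^r$, and outside $Q^1\times J$. Their second derivatives are uniformly bounded. For large $a$, they satisfy $\|D\theta_j-I\|\le1/2$ and $d(\theta_j,\mathrm{id})\le\min\{\varepsilon,1\}/2$. Hence they are pseudo-isotopies with $\sup_j[\theta_j]<\infty$.

Over $Q^{1/2}$, the map $\theta_j$ equals $\Phi_a^{-1}\Phi_j$ and takes values in $Q^1\times J$. Thus $W_j=W^{\Phi_a}\theta_j$ has the required properties for $\Phi_j$. If $\vartheta_j$ is the top of $\theta_j$, then

$$w^{\Phi_a}_s\circ\big((1-s)\,\mathrm{id}+s\vartheta_j\big)$$

is a corresponding isotopy. Both have bounds independent of $j$, which is a contradiction. □

**Proposition 3.4.** *Let $n\ne4$. There are $\delta_*,c_*>0$, depending only on $n$, with the following property. Let $K\subset\mathbf R^n$ be a finite, possibly empty, union of disjoint smoothly embedded closed $n$-balls, and let $A^7\subset K$. Let $h$ be a diffeomorphism that is a $\delta_*$-move rel $K^1$. Then there is a smooth isotopy $(h_s)$ from $\mathrm{id}$ to $h$ such that*

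$$d(h_s,\mathrm{id})\le c_*\quad\text{and}\quad h_s=\mathrm{id}\ \text{on }A\qquad(0\le s\le1).$$

*If $[h]\le B$, it can be chosen with $[h_\bullet]$ bounded in terms of $n$ and $B$.*

*Proof.* Let $N=8^n$ and $r_k=2^{-k}$. Choose $\varepsilon_N,\dots,\varepsilon_1>0$ in this order so that $N\varepsilon_k\le\delta_l/2$ for $l>k$. Here $\delta_l$ is the constant of Lemma 3.3 with data $(\varepsilon_l,r_{l-1})$. Put $\eta=\min_k\delta_k/2$.

*Step 1.* We construct a pseudo-isotopy $\Phi$ with top $h$ that is the identity over $A^5$ and satisfies $d(\Phi,\mathrm{id})\le\eta$. If $[h]\le B$, then $[\Phi]$ will be bounded in terms of $n$ and $B$. For $n\le3$, take $\delta_*=\eta$ and $\Phi=h$.

Let $n\ge5$. Take $\delta$ from Proposition 3.2 with $m=n+1$, $L=1$ and $\varepsilon=\eta/2$, and set $\delta_*=\min\{\delta/2,\eta/4\}$. Let $(\psi_s)$ be the continuous isotopy of the move $h$, extended by $\mathrm{id}$ for $s\le0$ and by $h$ for $s\ge1$. The homeomorphism

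$$f(x,s)=(\psi_{s-3}(x),s)$$

of $\mathbf R^{n+1}$ belongs to $\mathcal H(E)$, where

$$E=(K\times\mathbf R)\cup\{s\le2\}\cup\{s\ge5\}.$$

The set $E$ is homotopy equivalent to a graph with two vertices and one edge for each ball of $K$. By Theorem 2.2(ii), there is a diffeomorphism $g$ with $g=f$ on $E$ and $d(g,\mathrm{id})\le2\delta_*$.

If $[h]\le B$, then $[g]_E\le B$. In this case we apply Proposition 3.2 with $F=\mathrm{id}$ and the set

$$A'=(A^5\times\mathbf R)\cup\{s\le0\}\cup\{s\ge7\},$$

whose 2-neighborhood lies in $E$, and we replace $g$ by the resulting $g\varphi$. In either case $g=f$ on $A'$ and $d(g,\mathrm{id})\le\eta$. Restricting $g$ to $\mathbf R^n\times[0,7]$ and rescaling the last coordinate gives $\Phi$.

*Step 2.* Let $A_0$ be the union of the lattice cubes meeting $A^3$, so that $A_0^1\subset A^5$. Let $A_k$ be the union of $A_0$ and the cubes of the first $k$ colors. Starting from $\Phi_0=\Phi$, we construct pseudo-isotopies $\Phi_k$ such that

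$$\Phi_k=\mathrm{id}\ \text{over }A_k^{r_k},\qquad d(\Phi_k,\mathrm{id})\le\eta+\sum_{i\le k}\varepsilon_i.$$

Given $\Phi_{k-1}$, we have $d(\Phi_{k-1},\mathrm{id})\le\delta_k$. Apply Lemma 3.3 to $\Phi_{k-1}$, $A_{k-1}$ and every cube of color $k$ not contained in $A_0$. Let $W_k$ and $(w_{k,s})$ be the products of the resulting pseudo-isotopies and isotopies, whose supports are disjoint. Then $\Phi_k=W_k^{-1}\Phi_{k-1}$ has the stated properties.

Since $\Phi_N=\mathrm{id}$, we have $\Phi=W_1\cdots W_N$. Hence

$$h_s=w_{1,s}\cdots w_{N,s}$$

joins the identity to $h$. For every cube $Q$ that was used, $Q^3$ misses $A$ and has diameter $7\sqrt n$. Thus $h_s=\mathrm{id}$ on $A$, and we may take $c_*=7N\sqrt n$. If $[h]\le B$, the last assertion of Lemma 3.3 and the chain rule bound $[W_k]$, $[w_{k,\bullet}]$ and $[\Phi_k]$ at each of the $N$ stages. This bounds $[h_\bullet]$. □

## 4 Existence of Smoothing Functions

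We now apply Section 3 at every dyadic scale. Fix a smooth function $\sigma:[1,2]\to[0,1]$ that equals $0$ near $1$ and equals $1$ near $2$. All smoothing functions below are defined to equal $F$ for $t\le0$.

**Theorem 4.1.** *Let $n\ne4$, and let $F:\mathbf R^n\to\mathbf R^n$ be continuous and coercive. The following are equivalent.*

(a) *$F$ has a regular smoothing function.*

(b) *$F$ is weakly univalent.*

(c) *For every $y$, the solution set of $F(x)=y$ is cell-like.*

*In this case, the smoothing function can be chosen $C^\infty$ for $t>0$, with $\|\tilde F(t,x)-F(x)\|\le t$.*

The equivalence of (b) and (c) is essentially known from [26]. The point of the theorem is that they imply (a).

*Proof.* Assume (a). By Hadamard's theorem, a coercive local diffeomorphism of $\mathbf R^n$ is bijective. Also, $\tilde F(t,\cdot)\to F$ locally uniformly, by continuity at $t=0$. This gives (b).

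Assume (b). Let $y\in F(\mathbf R^n)$, and let $Y_\rho$ be the closed ball of radius $\rho$ about $y$. Choose an open ball $O\supset F^{-1}(Y_{2\rho})$ and a continuous injective $G$ with $\|G-F\|<\rho/2$ on $\overline O$. The set $G(O)$ is open and meets $Y_\rho$. Its boundary lies in $G(\partial O)$, which misses $Y_\rho$. Hence $Y_\rho\subset G(O)$.

Since $G$ can be arbitrarily close to $F$ on $\overline O$, it follows that $Y_\rho\subset F(\overline O)$. As $\rho$ is arbitrary, $F$ is onto. Moreover, $G^{-1}(Y_\rho)$ is a topological ball and

$$F^{-1}(y)\subset G^{-1}(Y_\rho)\subset F^{-1}(Y_{2\rho}).$$

By coercivity, the last set lies in any given neighborhood of $F^{-1}(y)$ when $\rho$ is small. This proves (c).

Assume (c). By Theorem 2.4, $F$ is a uniform limit of homeomorphisms $f$. Theorem 2.2(ii), applied to $f^{-1}$ with $E=\emptyset$, gives diffeomorphisms $\psi^{-1}f$ arbitrarily close to $f$. Put $\lambda=(1+3c_*/\delta_*)^{-1}$, and choose diffeomorphisms $G_j$ with

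$$d(G_j,F)\le\lambda2^j,\qquad j\in\mathbf Z.$$

The map $G_{j+1}G_j^{-1}$ is within $3\lambda2^j$ of the identity. After conjugation by a dilation it is therefore a $\delta_*$-move. Proposition 3.4, with $K=A=\emptyset$, gives a smooth isotopy $(h_{j,s})$ from the identity to $G_{j+1}G_j^{-1}$ with displacement at most $3\lambda2^jc_*/\delta_*$. Define

$$\tilde F(t,x)=h_{j,\sigma(2^{-j}t)}(G_j(x)),\qquad 2^j\le t\le2^{j+1}.$$

This function equals $G_j$ for $t$ near $2^j$, so it is $C^\infty$ for $t>0$. Each $\tilde F(t,\cdot)$ is a diffeomorphism within $2^j\le t$ of $F$. This proves (a) and the last assertion. □

In the next theorem, $D\tilde F$ and $D^2\tilde F$ denote derivatives with respect to all the variables $(t,x)$.

**Theorem 4.2.** *Let $n\ne4$. A map $F:\mathbf R^n\to\mathbf R^n$ has a uniformly regular smoothing function if and only if it is bi-Lipschitz. More precisely, there is $C=C(n,L)\ge1$ such that every $L$-bi-Lipschitz $F$ has a smoothing function that is $C^\infty$ for $t>0$ and satisfies*

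$$\|\tilde F-F\|\le t,\qquad\|D\tilde F\|\le C,\qquad\|(D_x\tilde F)^{-1}\|\le C,\qquad\|D^2\tilde F\|\le\frac Ct \tag{4.1}$$

*on $(0,\infty)\times\mathbf R^n$.*

*Suppose also that $F$ is $C^\infty$ on a set $U$ that is a finite disjoint union of open sets diffeomorphic to $\mathbf R^n$. Then $\tilde F$ can be chosen so that, on each compact subset of $U$, it equals $F$ for all sufficiently small $t$.*

*Proof.* If $\tilde F$ is uniformly regular, the maps $\tilde F(t,\cdot)$ are $C^1$ diffeomorphisms with a common bi-Lipschitz constant. Their limit $F$ is then bi-Lipschitz.

Conversely, let $F$ be $L$-bi-Lipschitz. We allow $U=\emptyset$, in which case all the sets $K_i$ below are empty. Put

$$\varepsilon=\frac{\delta_*}3,\qquad\lambda=\frac1{L(\varepsilon+c_*)},\qquad\ell_j=\lambda2^j,\qquad F_j(x)=\frac{F(\ell_jx)}{\ell_j}.$$

Every $F_j$ is $L$-bi-Lipschitz.

Exhaust $U$ by sets $K_i\subset\operatorname{int}K_{i+1}$, $i\ge1$, each a finite union of disjoint smooth closed balls. Put $K_i=\emptyset$ for $i\le0$. Choose integers $k(j)\ge-1$, nonincreasing in $j$ and tending to infinity as $j\to-\infty$, so slowly that

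$$K_i^{7\ell_j}\subset K_{i+1}\quad(i\le k(j)),\qquad\ell_j\|D^2F\|\le1\quad\text{on }K_{k(j)+1}. \tag{4.2}$$

This is possible because (4.2) is void for the value $-1$, and holds for any fixed value once $\ell_j$ is small.

*One scale.* Theorem 2.2(ii), with $E=K_{k(j)+1}/\ell_j$, gives arbitrarily small moves $\psi$ rel $E$ for which $g=F_j\psi$ is a diffeomorphism. By (4.2), $[g]_E\le L$. Apply Proposition 3.2 with tolerance $\varepsilon/2$ and $A=K_{k(j)}/\ell_j$. Combining the two moves, we obtain an $\varepsilon$-move $\varphi_j$ rel $K_{k(j)}/\ell_j$ such that

$$g_j=F_j\varphi_j\ \text{is a diffeomorphism},\qquad[g_j]\le B(n,L).$$

*Two consecutive scales.* Since $2F_{j+1}(x)=F_j(2x)$, we have

$$h_j(x):=g_j^{-1}\big(2g_{j+1}(x/2)\big)=\varphi_j^{-1}\big(2\varphi_{j+1}(x/2)\big).$$

The first expression shows that $h_j$ is a diffeomorphism with $[h_j]$ bounded in terms of $n$ and $L$. The second shows that it is a $\delta_*$-move rel $K_k/\ell_j$, where $k=k(j+1)$. By (4.2), Proposition 3.4 applies with $K=K_{k-1}/\ell_j$ and $A=K_{k-2}/\ell_j$. Let $(h_{j,s})$ be the resulting isotopy, and define

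$$\tilde F(t,x)=\ell_j\,g_j\big(h_{j,\sigma(2^{-j}t)}(x/\ell_j)\big),\qquad2^j\le t\le2^{j+1}. \tag{4.3}$$

For $t$ near $2^j$, the formulas on both sides give $\ell_jg_j(x/\ell_j)$. Hence $\tilde F$ is $C^\infty$ for $t>0$, and each $\tilde F(t,\cdot)$ is a diffeomorphism. Since $g_j=F_j\varphi_j$,

$$\|\tilde F(t,x)-F(x)\|\le\ell_jL(\varepsilon+c_*)=2^j\le t.$$

In (4.3), differentiation in $x$ contributes a factor $1/\ell_j$, and differentiation in $t$ contributes a factor $\lambda/\ell_j$. The quantities $[g_j]$ and $[h_{j,\bullet}]$ are bounded in terms of $n$ and $L$, and $\ell_j\ge\lambda t/2$. This gives the other three estimates in (4.1).

Finally, (4.3) equals $F$ on $K_{k(j+1)-2}$, and these sets exhaust $U$ as $j\to-\infty$. □

Let $\partial_BF(x)$ be the set of limits of $DF(x_i)$ along sequences of differentiability points $x_i\to x$. It is contained in the generalized Jacobian used in [8]. Thus (4.4) below implies Jacobian consistency in the sense of that paper.

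**Theorem 4.3.** *Let $n\ne4$, and let $F$ be semialgebraic and $L$-bi-Lipschitz. Then $F$ has a uniformly regular smoothing function $\hat F$, of class $C^\infty$ for $t>0$, such that $\|\hat F(t,x)-F(x)\|\le(1+L\sqrt n)\,t$ and*

$$\lim_{t\to+0}\operatorname{dist}\big(D_x\hat F(t,x),\partial_BF(x)\big)=0\qquad\text{for every }x\in\mathbf R^n. \tag{4.4}$$

*Proof.* By semialgebraic cell decomposition [3], $F$ is $C^\infty$ on a finite disjoint union $U$ of open cells diffeomorphic to $\mathbf R^n$, and $\mathbf R^n\setminus U$ lies in the zero set of a nonzero polynomial $p$. Let $\tilde F$ be given by Theorem 4.2 for this $U$. Define

$$e_1(t)=t,\qquad e_{i+1}(t)=\exp(-1/e_i(t)),\qquad\gamma(t)=(e_1(t),\dots,e_n(t)).$$

Then $e_i(t)\le t$, and $e_{i+1}=o(e_i^k)$ for every $k$ as $t\to+0$.

For fixed $x$, the expression $p(x+\gamma(t))$ is a nonzero polynomial in $e_1,\dots,e_n$. The ratio of any two distinct monomials tends to zero or to infinity, so one term dominates. Every monomial is eventually much larger than $e_{n+1}$. Hence, for all small $t$, the point $x+\gamma(t)$ lies in the interior of

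$$M(t)=\{y:\ \|y\|\le1/t,\ |p(y)|\ge e_{n+1}(t)\}.$$

The sets $M(t)$ are compact subsets of $U$ and increase as $t$ decreases. We can therefore choose a smooth function $\tau$ with $0<\tau(t)\le t$ such that $\tilde F(\tau(t),\cdot)=F$ on $M(t)$. Put

$$\hat F(t,x)=\tilde F\big(\tau(t),\,x+\gamma(t)\big).$$

Uniform regularity and the error bound follow from (4.1). For fixed $x$ and small $t$, we have $D_x\hat F(t,x)=DF(x+\gamma(t))$. These matrices are bounded, and all their accumulation points belong to $\partial_BF(x)$. This proves (4.4). □

## 5 Applications and Counterexamples

Both applications use the estimates in the variable $t$. The first shows that, once a function satisfying (4.1) is available, a simple matrix-free iteration converges globally and linearly.

**Corollary 5.1.** *Let $n\ne4$, let $F$ be bi-Lipschitz, and let $\tilde F$ and $C$ be as in Theorem 4.2. Put $\alpha=1/(2C^5)$ and $\rho=1/(6C^8)$. Starting from any $x_0$ and any $t_0>\|F(x_0)\|$, define*

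$$x_{k+1}=x_k-\alpha\,D_x\tilde F(t_k,x_k)^T\tilde F(t_k,x_k),\qquad t_{k+1}=(1-\rho)t_k.$$

*Then $\|F(x_k)\|\le3t_0(1-\rho)^k$ for all $k$.*

*Proof.* It suffices to show that $\|\tilde F(t_k,x_k)\|\le2t_k$. This holds for $k=0$. If it holds for $k$, then $\|x_{k+1}-x_k\|\le2\alpha Ct_k$. The eigenvalues of $D_x\tilde F\,D_x\tilde F^T$ lie in $[C^{-2},C^2]$, so Taylor's formula gives

$$\|\tilde F(t_k,x_{k+1})\|\le2(1-\alpha C^{-2})t_k+2\alpha^2C^3t_k=2t_k-\frac{t_k}{2C^7}.$$

Changing the parameter adds at most $C\rho t_k=t_k/(6C^7)$. Therefore

$$\|\tilde F(t_{k+1},x_{k+1})\|\le2t_k-\frac{t_k}{3C^7}\le2t_{k+1}.\qquad\square$$

The second application relates nonmonotone systems to monotone ones. Bartlett, Evans, and Long [2] decomposed bi-Lipschitz maps with Lipschitz Jacobians into near-identity factors. The following approximate decomposition needs no smoothness of $F$.

**Corollary 5.2.** *Let $n\ne4$, let $F$ be $L$-bi-Lipschitz, and let $0<\varepsilon\le R$. There are an invertible affine map $a$ and smooth maps $h_0,\dots,h_N$ with $\|Dh_i-I\|\le1/2$ such that*

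$$\|F(x)-h_N\cdots h_0\,a(x)\|\le\varepsilon\quad(\|x\|\le R),\qquad N\le C'(n,L)\Big(1+\log\frac R\varepsilon\Big).$$

*In particular, every factor $h_i$ is strongly monotone.*

*Proof.* Put $t_i=12C^2R\,(1-\frac1{4C^2})^i$ and $G_i=\tilde F(t_i,\cdot)$. By (4.1),

$$\|DG_i-DG_{i-1}\|\le\frac{C(t_{i-1}-t_i)}{t_i}\le\frac1{2C}.$$

Hence $h_i=G_iG_{i-1}^{-1}$ satisfies $\|Dh_i-I\|\le1/2$ for $i\ge1$.

Let $a$ be the affine Taylor approximation of $G_0$ at the origin. Choose a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ for $\|x\|\le R$, vanishes for $\|x\|\ge2R$, and satisfies $\|D\chi\|\le2/R$. The map $e=\chi\cdot(G_0-a)$ has $\|De\|\le6CR/t_0=1/(2C)$. Thus $h_0=\mathrm{id}+e\circ a^{-1}$ satisfies the required bound, and $h_0a=G_0$ for $\|x\|\le R$. Take the first $N$ with $t_N\le\varepsilon$. □

The restriction on the dimension in Theorem 4.1 is necessary.

**Proposition 5.3.** *Some homeomorphism of $\mathbf R^4$ has no regular smoothing function.*

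*Proof.* There is an open set $W\subset\mathbf R^4$ that is homeomorphic but not diffeomorphic to $\mathbf R^4$ [13, Section 9.3]. Let $f:\mathbf R^4\to W$ be a homeomorphism, and let $Y_k$ be the closed ball of radius $k$ about the origin. The sphere $f(\partial Y_k)$ is bicollared. By the generalized Schoenflies theorem [4], $f|_{Y_k}$ extends to a homeomorphism $F_k$ of $\mathbf R^4$.

Suppose that every $F_k$ has a regular smoothing function. Then $F_k$ is a locally uniform limit of $C^1$ diffeomorphisms, and hence of $C^\infty$ diffeomorphisms. A sufficiently close approximation $G_k$ satisfies

$$f(Y_{k-2})\subset G_k(Y_{k-1})\subset f(Y_k).$$

Thus $W$ is the union of a sequence of smooth closed balls, each in the interior of the next. By the disc theorem [24], such a union is diffeomorphic to $\mathbf R^4$. This is a contradiction. □

Finally, the convergence in (4.4) cannot be made locally uniform, even on the set where $F$ is smooth. The example is the classical cone over one of Milnor's diffeomorphisms, and the obstruction is the one studied by Munkres [21].

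**Proposition 5.4.** *There is a semialgebraic bi-Lipschitz map $F$ of $\mathbf R^7$, of class $C^\infty$ away from the origin, for which no regular smoothing function satisfies $D_x\tilde F(t,\cdot)\to DF$ locally uniformly on $\mathbf R^7\setminus\{0\}$.*

*Proof.* By [18], some diffeomorphism $\phi$ of the unit sphere $S^6$ does not extend to a diffeomorphism of the ball. This property persists under $C^1$-small perturbations, so we may take $\phi=P/\|P\|$ with $P$ a polynomial map. Put $F(x)=\|x\|\,\phi(x/\|x\|)$ and $F(0)=0$.

Suppose that such a smoothing function exists. For small $t$, the $C^1$ diffeomorphism $G=\tilde F(t,\cdot)$ is $C^1$-close to $F$ on a fixed annulus around $S^6$. Hence $G^{-1}F$ is $C^1$-close to the identity on a smaller annulus. With a cutoff $\chi$ supported there and equal to $1$ near $S^6$, the map $\theta=\mathrm{id}+\chi\cdot(G^{-1}F-\mathrm{id})$ is a $C^1$ diffeomorphism of $\mathbf R^7$. Then $G\theta$ is a $C^1$ diffeomorphism equal to $F$ near $S^6$. Smoothing it inside the ball gives a diffeomorphic extension of $\phi$, which is a contradiction. □

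In particular, mollifying this map at any sufficiently small radius produces a singular Jacobian somewhere, although Theorems 4.2 and 4.3 apply to it.

## 6 Conclusion

For $n\ne4$, we characterized the coercive systems that have regular smoothing functions as the weakly univalent ones. We also characterized the systems that have uniformly regular smoothing functions as the bi-Lipschitz ones. For the latter, the smoothing function can satisfy joint estimates in $(t,x)$ that yield global linear convergence of a matrix-free iteration.

Our results do not address Assumption A2 of [22]. That assumption requires $\|F\|^2$ itself to have a Lipschitz gradient near the solutions, so no choice of smoothing function can supply it in general. The constant $C(n,L)$ comes from compactness, and we have no estimate of its growth. We also do not know whether Theorem 4.2 holds for $n=4$, although it applies to the equivalent five-dimensional system $(F(x),x_5)=0$. The main practical question that remains is which nonmonotone systems have smoothing functions that satisfy (4.1) and can be evaluated efficiently.
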